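# Pre-processing the inputs of quantum functions using few data uploads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum functions of Shin, Sweke and Eisert, a classical computer may turn the input into arbitrary rotation angles at no cost. We ask how well a circuit can do this pre-processing itself, when each of the $L$ input coordinates is available only as a raw rotation gate that can be used $R$ times. We answer this for all continuous additive pre-processing functions. The optimal error of a Pauli rotation by $\sum_j g_j(x_j)$ is, up to universal constants and until it saturates, the sum of the errors with which the local function dictionary approximates the functions $e^{ig_j}$. The lower bound holds for coefficient tensors of any bond dimension. We then show that the optimal worst-case error for measuring $\sum_j w_j\cos x_j$ is $\Theta(\|w\|_{R+1}/R)$, uniformly in $L$, $R$ and $w$. For equal weights, a second upload therefore lowers the error from $L^{1/2}$ to $L^{1/3}$, whereas parallel strategies cannot beat $\sqrt L/R$. The same law holds for averaging the outputs of non-identical quantum algorithms, where it gives a quantum speed-up with two calls to each.

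## I. Introduction

A classically controlled quantum process, followed by a measurement, defines a function of its control parameters. The encoding gates determine which frequencies this function can contain [2], and uploading the same input repeatedly enlarges that set [3]. Shin, Sweke and Eisert recently organized these facts into a theory of *quantum functions* [1]. They write each such function as a coefficient tensor contracted with local function dictionaries, and they learn the tensor by cross interpolation.

One ingredient of their definition carries no cost. An encoding gate has the form $e^{-iG\phi(x)}$, where the *pre-processing function* $\phi$ may depend on the whole input in any way. Their learning algorithm relies on control over this step, since it replaces the pre-processing functions by coordinate projections. In several settings, however, only the raw coordinates can enter a gate.

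1. **Quantum sensing:** The coordinates are unknown local fields, so there is no classical input to pre-process.
2. **QML models with fixed encodings:** Each feature enters through a prescribed rotation, a prescribed number of times.
3. **Quantum subroutines:** Each coordinate is the acceptance probability of a black-box circuit that can be called only a few times.

This leads to the following question.

> *How accurately can a quantum circuit do its own pre-processing, if it may upload each input coordinate only $R$ times?*

Take $\phi(x)=\cos x_1+\dots+\cos x_L$. One can estimate every angle to accuracy $1/R$ and evaluate $\phi$ classically, with an error of order $\sqrt L/R$. For linear functions, entanglement is known to remove the factor $\sqrt L$ [13]. Here the angles are completely unknown, so there is no point at which to linearize. We find that the optimal error is nevertheless much smaller, of order
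$$\frac{L^{1/(R+1)}}{R}.$$
Every additional upload changes the exponent of $L$.

We fix the model in Section II. In Section III we determine the cost of an arbitrary additive pre-processing function. The upper bound comes from synthesizing overlaps of ancilla states, and the lower bound from a direct-sum inequality for uniform approximation. In Section IV we derive the law above and its consequences. Section V compares the results with earlier work.

## II. Quantum functions and raw uploads

The input is $x\in(\mathbb R/2\pi\mathbb Z)^L$. A *raw upload* of $x_j$ is one application of the single-qubit gate $e^{-ix_jZ/2}$. Every other Pauli rotation by $\pm x_j$ is equivalent to it up to fixed gates. Throughout, $R\ge1$ and
$$n:=R+1 .$$

**Definition 1 ($R$-upload process).** An $R$-upload process $\mathcal C(x)$ is a concatenation of fixed finite-dimensional quantum channels and raw uploads, in any order, in which each coordinate is uploaded at most $R$ times.

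These are the processes of Ref. [1] with Pauli generators and no pre-processing. Their depth and number of qubits are unrestricted. Let
$$\mathcal T_R:=\operatorname{span}_{\mathbb C}\{e^{ikx}:k\in\mathbb Z,\ |k|\le R\},\qquad E_R(F):=\min_{p\in\mathcal T_R}\|F-p\|_\infty .$$
The space $\mathcal T_R$ is spanned by the function dictionary obtained by merging $R$ uploads, and $E_R(F)$ is the distance of $F$ from it.

**Observation 1 (Tensor network form [1, 2]).** For fixed operators $\rho$ and $O$, not necessarily Hermitian, the function $x\mapsto\operatorname{Tr}\big[\mathcal C(x)[\rho]\,O\big]$ lies in $\mathcal T_R^{\otimes L}$.

Indeed, an upload multiplies each matrix element by $1$ or $e^{\pm ix_j}$. We study two tasks: applying a pre-processed gate, and measuring its angle.

**Definition 2 (Synthesis error and resolution).** For a Hermitian matrix $G$ and a real function $\phi$, let $\mathcal U(x)$ be the channel of $e^{-iG\phi(x)}$. Set
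$$\varepsilon_R(G,\phi):=\inf_{\mathcal C}\sup_x\|\mathcal C(x)-\mathcal U(x)\|_\diamond,\qquad 
\Delta_R(\phi):=\inf_{\mathcal C,\rho,O}\sup_x\Big(\mathbb E\,|\hat\phi-\phi(x)|^2\Big)^{1/2}.$$
Here $\mathcal C$ ranges over $R$-upload processes, and $\hat\phi$ is the outcome of one measurement of the observable $O$ on the state $\mathcal C(x)[\rho]$.

Repeated runs can be included in $\mathcal C$, so $R$ is the total budget per coordinate. Note also that $\varepsilon_R\le2$ always holds.

## III. The cost of additive pre-processing

Write $G=\sum_a\lambda_a\Pi_a$, with $N\ge2$ distinct eigenvalues $\lambda_a$. As in Ref. [1], the *frequency set* $\Omega$ consists of their positive differences.

**Theorem 1 (Local approximation errors add).** Let $\phi(x)=\sum_{j=1}^Lg_j(x_j)$, with each $g_j$ real, continuous and $2\pi$-periodic. For $\omega\in\Omega$, put
$$S_\omega:=\sum_{j=1}^LE_R\big(e^{i\omega g_j}\big).$$
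Then
$$\max_{\omega\in\Omega}\big(1-e^{-S_\omega/2}\big)\ \le\ \varepsilon_R(G,\phi)\ \le\ 4\sum_{\omega\in\Omega}S_\omega .$$
In particular, for a Pauli rotation,
$$\tfrac13\min\{1,S_1\}\ \le\ \varepsilon_R(Z/2,\phi)\ \le\ 4\min\{1,S_1\}.$$

An optimization over all circuits thus reduces to $L$ problems in classical one-variable approximation. We prove one lemma for each direction.

### A. A key trick: From amplitudes to overlaps

With $R$ uploads, amplitudes have frequencies in $[-R/2,R/2]$, while overlaps have frequencies in $[-R,R]$. To use the whole dictionary, we prescribe the overlaps and discard the states that produce them.

**Lemma 1 (Synthesis from overlaps).** Let $K(x)$ be an $N\times N$ matrix with entries in $\mathcal T_R$ that is positive semidefinite and has unit diagonal for every $x\in\mathbb R$. Then the channel
$$\rho\mapsto\sum_{a,b}K_{ab}(x)\,\Pi_a\rho\,\Pi_b$$
can be implemented exactly with $R$ uploads of $x$ and an ancilla of dimension $2N$.

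*Proof.* Put $z=e^{ix}$. The matrix Fejér–Riesz theorem [4] states that a positive semidefinite $N\times N$ trigonometric polynomial of degree at most $R$ equals $V(z)^\dagger V(z)$ for an $N\times N$ polynomial $V$ of degree at most $R$. Apply it to $K^\top$. The columns $v_a(z)$ of $V$ are then unit vectors with $\langle v_b|v_a\rangle=K_{ab}$.

We prepare them by the usual degree reduction of quantum signal processing [5, 6]. Suppose $v=\sum_{k=0}^rc_kz^k$ has unit norm on the circle and $r\ge1$. The coefficient of $z^r$ in $\|v\|^2$ gives $\langle c_0|c_r\rangle=0$. If $P$ projects onto the span of $c_r$, then $(I-P+\bar zP)v$ is a unit-norm polynomial of degree at most $r-1$. By induction,
$$v_a(z)=\prod_{k=1}^R\big(I-P_{k,a}+zP_{k,a}\big)\,u_a$$
for fixed projectors $P_{k,a}$ and unit vectors $u_a$.

Prepare $u_a$ controlled on $a$. For each factor, compute the projector $\sum_a\Pi_a\otimes P_{k,a}$ into a flag qubit, upload $x$ on that qubit, and uncompute the flag. Up to a global phase, this implements the isometry $\sum_a\Pi_a\otimes|v_a(z)\rangle$. Tracing out the ancilla gives the channel. ∎

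We will always apply the lemma in the following way. The gate $e^{-iGg(x)}$ corresponds to the positive semidefinite matrix $K^{\rm id}_{ab}=e^{-i(\lambda_a-\lambda_b)g(x)}$. Suppose that $Q(x)\succeq0$ has all diagonal entries equal to a constant $\kappa$, and that $K^{\rm id}+Q$ has entries in $\mathcal T_R$. Then Lemma 1 applies to
$$K=\frac{K^{\rm id}+Q}{1+\kappa}.\tag{1}$$
The resulting channel is a convex combination of the ideal gate and another channel, the latter with weight $\kappa/(1+\kappa)$. Its diamond-norm error is therefore at most $2\kappa$.

### B. Bond dimension cannot repair a dictionary

Approximating each factor of a product separately gives a coefficient tensor of bond dimension one, and the errors accumulate. One might hope that a general tensor makes them cancel. The next lemma rules this out for arbitrary dictionaries.

**Lemma 2 (Direct sum for uniform approximation).** For $j=1,\dots,L$, let $X_j$ be a compact metric space, let $\mathcal V_j\subset C(X_j)$ be a finite-dimensional complex subspace, and let $F_j\in C(X_j)$ satisfy $|F_j|=1$. Let $\delta_j$ be the uniform distance from $F_j$ to $\mathcal V_j$, and put $F=F_1\otimes\dots\otimes F_L$. Then every $p\in\mathcal V_1\otimes\dots\otimes\mathcal V_L$ satisfies
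$$\|F-p\|_\infty\ \ge\ 1-\exp\Big(-\frac12\sum_j\delta_j\Big).$$

*Proof.* By the Hahn–Banach and Riesz theorems, there is a complex measure $\psi_j$ of total variation at most one that annihilates $\mathcal V_j$ and has $\int F_j\,d\psi_j=\delta_j$. Write $F_j\,d\psi_j=u_j\,d\nu_j$, with $\nu_j$ a probability measure and $|u_j|\le1$. Then
$$\int u_j\,d\nu_j=\delta_j,\qquad\int q\,\bar F_j\,u_j\,d\nu_j=0\quad\text{for all }q\in\mathcal V_j.\tag{2}$$
For complex $\zeta$ with $|\zeta|<1$, define the positive product measure
$$d\nu^\zeta:=\prod_j\Big(1+\tfrac12\zeta\,\bar u_j+\tfrac12\bar\zeta\,u_j\Big)\,d\nu_j .$$
Its total mass is $m(\zeta)=\prod_j(1+\delta_j\operatorname{Re}\zeta)$. Consider
$$H(\zeta):=\int p\,\bar F\,d\nu^\zeta .$$
If $p$ is a product, the integral factorizes and Eq. (2) removes the term containing $\bar\zeta$ from every factor. By linearity, $H$ is a polynomial in $\zeta$ alone for every $p$.

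Let $\eta=\|F-p\|_\infty$. We may assume $\eta<1$. Since $|p\bar F-1|\le\eta$ and $\nu^\zeta$ is positive, we have $|H/m-1|\le\eta$. Hence $\operatorname{Re}H>0$, the principal logarithm of $H$ is holomorphic on the disc, and
$$|\log H-\log m|\le-\log(1-\eta).\tag{3}$$
Fix $0<r<1$, and let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi]$. Holomorphy gives $\langle e^{i\theta}\log H(re^{i\theta})\rangle=0$. On the other hand, symmetrizing under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$ gives
$$\big\langle e^{i\theta}\log m(re^{i\theta})\big\rangle=\sum_j\big\langle\cos\theta\,\operatorname{artanh}(r\delta_j\cos\theta)\big\rangle\ \ge\ \frac r2\sum_j\delta_j .$$
By Eq. (3), $\frac r2\sum_j\delta_j\le-\log(1-\eta)$. Letting $r\to1$ completes the proof. ∎

The learning algorithm of Ref. [1] assumes that the dictionaries span the target. Lemma 2 gives the uniform error that remains, at any bond dimension, when this assumption fails for a product of phases.

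### C. Error analysis

*Proof of Theorem 1.* For the lower bound, choose unit eigenvectors $|a\rangle,|b\rangle$ with $\lambda_b-\lambda_a=\omega$. By Observation 1,
$$p(x)=\langle a|\,\mathcal C(x)\big[|a\rangle\langle b|\big]\,|b\rangle$$
lies in $\mathcal T_R^{\otimes L}$. It differs from $\prod_je^{i\omega g_j(x_j)}$ by at most $\|\mathcal C(x)-\mathcal U(x)\|_\diamond$. Now apply Lemma 2.

For the upper bound, fix $j$. Let $p_\omega\in\mathcal T_R$ be a best approximation of $e^{i\omega g_j}$, and put $p_{-\omega}=\bar p_\omega$ and $p_0=1$. Define $M_{ab}=p_{\lambda_b-\lambda_a}$. The matrix $M-K^{\rm id}$ is Hermitian with zero diagonal. Each signed frequency occurs at most once in a row, so its absolute row sums are at most
$$\kappa_j:=2\sum_{\omega\in\Omega}E_R\big(e^{i\omega g_j}\big).$$
Hence $Q=M-K^{\rm id}+\kappa_jI\succeq0$, and Eq. (1) implements $e^{-iGg_j(x_j)}$ with error at most $2\kappa_j$. Concatenating the $L$ channels gives the upper bound.

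The last claim uses $\Omega=\{1\}$, the bound $\varepsilon_R\le 2$, and $1-e^{-u/2}\ge u/3$ on $[0,1]$. ∎

The theorem identifies which norm of the weights matters in a weighted sum.

**Corollary 1 (The relevant norm).** Let $g$ be real, continuous, $2\pi$-periodic and nonconstant. Put $k=\lfloor R/q\rfloor+1$ if $g$ is a trigonometric polynomial of degree $q$, and $k=1$ otherwise. If $\max_j|w_j|$ is below a constant depending on $g$ and $R$, then
$$\varepsilon_R\Big(Z/2,\ \sum_jw_jg(x_j)\Big)=\Theta\big(\min\{1,\|w\|_k^k\}\big),$$
with constants depending only on $g$ and $R$.

*Proof.* The integer $k$ is the smallest one with $g^k\notin\mathcal T_R$. Taylor expansion therefore gives $E_R(e^{isg})=|s|^kE_R(g^k)/k!+O(|s|^{k+1})$, with $E_R(g^k)>0$. Insert this in Theorem 1. ∎

## IV. Weighted sums of cosines

We now consider
$$\phi_w(x):=\sum_{j=1}^Lw_j\cos x_j,\qquad 0\neq w\in\mathbb R^L .$$
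Up to shifts of the angles and a constant, this is the general additive function in the dictionary $(1,\cos x,\sin x)$. Here all constants can be made universal.

### A. Arbitrary generators

The bounds of Theorem 1 can differ by a factor of order $|\Omega|$. Measuring $\phi_w$ requires a generator with many eigenvalues, so we first remove this factor.

**Theorem 2 (Synthesis independent of the spectrum).** If the largest and smallest eigenvalues of $G$ differ by one, then
$$\frac13\min\Big\{1,\Big(\frac{2\|w\|_n}{\pi n}\Big)^n\Big\}\ \le\ \varepsilon_R(G,\phi_w)\ \le\ 2\Big(\frac{2e\|w\|_n}{n}\Big)^n .$$

*Proof.* A best approximation of $e^{is\cos x}$ can be taken even, so it is a polynomial of degree at most $R$ in $y=\cos x$. For $d\le2/n$, the $n$-th finite difference with step $d$ fits in $[-1,1]$. It annihilates this polynomial, has norm $2^n$, and has modulus $|2\sin(sd/2)|^n$ on $e^{isy}$. Choosing $d=\min\{2/n,\pi/|s|\}$ gives
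$$E_R\big(e^{is\cos x}\big)\ \ge\ \min\Big\{1,\Big(\frac{2|s|}{\pi n}\Big)^n\Big\}.\tag{4}$$
The lower bound follows from Theorem 1 with $\omega=1$.

For the upper bound, shift $G$ so that $\lambda_a=\sin\alpha_a$ with $|\alpha_a|\le\pi/6$. Fix $j$, and write $w_j\cos x_j=sy$ with $s=|w_j|$ and $y=\pm\cos x_j$. Define
$$A_{ab}=-iy(\lambda_a-\lambda_b),\qquad B_{ab}=1+\cos(\alpha_a-\alpha_b).$$
All powers and products of these matrices are entrywise, so $K^{\rm id}=\sum_{k\geq0}s^kA^k/k!$. The identity
$$B_{ab}\pm A_{ab}=(1\mp iy\lambda_a)(1\pm iy\lambda_b)+(1-y^2)\lambda_a\lambda_b+\cos\alpha_a\cos\alpha_b$$
shows that $D_\pm:=(B\pm A)/2\succeq0$. By the Schur product theorem,
$$B^k-A^k=2\sum_{l\text{ odd}}\binom kl D_+^{k-l}D_-^{l}\ \succeq\ 0 .$$
Let $\tau(u):=\sum_{k\ge n}u^k/k!$. The matrix $Q=\sum_{k\ge n}s^k(B^k-A^k)/k!$ is positive semidefinite with diagonal $\tau(2s)$. Equation (1) becomes
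$$K^{(j)}=\frac1{1+\tau(2s)}\Big[\sum_{k\le R}\frac{s^kA^k}{k!}+\sum_{k>R}\frac{s^kB^k}{k!}\Big].\tag{5}$$
Its entries lie in $\mathcal T_R$, because $B$ does not depend on $x_j$. The error for this coordinate is thus at most $2\tau(2s)$.

For $0\le u\le n\le k$ we have $u^k\le(u/n)^nn^k$. Consequently,
$$\tau(u)\le(eu/n)^n,\qquad u\,\tau'(u)\le n\,(eu/n)^n\qquad(0\le u\le n).\tag{6}$$
If $2|w_j|\le n$ for all $j$, summing the first inequality over $j$ proves the claim. Otherwise the claimed bound exceeds $2$ and holds trivially. ∎

**Example.** With pre-processing, $f(x)=\cos(\cos x_1+\dots+\cos x_L)$ is a quantum function of one qubit and one gate. Without it, uniform error $1/2$ takes
$$R=(1+o(1))\frac{\log L}{\log\log L}$$
uploads per coordinate. Sufficiency follows from Theorem 2, which gives error at most $2L(2e/n)^n$. For necessity, let a real $p\in\mathcal T_R^{\otimes L}$ approximate $f$ within $1/2$, and let $p_\pm$ be its restrictions to two values of $x_1$ with $\cos x_1=\pm\pi/4$. Then $e^{-i\pi/4}(p_++ip_-)$ approximates $\prod_{j\ge2}e^{i\cos x_j}$ within $1/\sqrt2$. Lemma 2 and Eq. (4) give $(L-1)\big(2/(\pi n)\big)^n<3$.

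### B. The resolution law

**Theorem 3 (Optimal resolution).** For all $L,R\ge1$ and all $w$,
$$\frac14\,\frac{\|w\|_{R+1}}{R+1}\ \le\ \Delta_R(\phi_w)\ \le\ 35\,\frac{\|w\|_{R+1}}{R+1}.$$
The upper bound is achieved by a process on $O(\log(2LR))$ qubits that handles the coordinates one after another.

*Proof of the lower bound.* Suppose an estimator has worst-case root-mean-square error $\Delta$. For $t>0$, the function $p(x)=\mathbb E\,e^{it\hat\phi}$ lies in $\mathcal T_R^{\otimes L}$ by Observation 1, and $|p-e^{it\phi_w}|\le t\Delta$. Choose $t=\pi n/(2\|w\|_n)$. Equation (4) gives $\sum_jE_R(e^{itw_j\cos x})\ge1$, so Lemma 2 yields $t\Delta\ge1-e^{-1/2}$. Finally, $2(1-e^{-1/2})/\pi>1/4$. ∎

The matching protocol uses one $N$-level pointer, with $N=\operatorname{poly}(L,R)$. Put $h=1/N$ and $t=n/(4e\|w\|_n)$. Let $G$ have eigenvalues $\lambda_a=ah-\frac12$ for $a=0,\dots,N-1$.

1. Prepare the sine state [20] $\sum_ac_a|a\rangle$, with $c_a=\sqrt{2h}\,\sin(\pi ah)$.
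2. For $j=1,\dots,L$, apply the channel of Eq. (5) for the weight $tw_j$, using Lemma 1.
3. Measure the cyclic shift $|a\rangle\mapsto|a+1\bmod N\rangle$. On obtaining the eigenvalue $e^{i\vartheta}$, output $\hat\phi=\sin\vartheta/(ht)$.

We analyze it in Appendix A.

For $R=1$, Theorem 3 gives the standard quantum limit $\|w\|_2$. For $R\ge\log L$, it gives the Heisenberg scaling $\|w\|_\infty/R$. With equal weights, Heisenberg scaling holds if and only if $R=\Omega(\log L)$.

### C. Which resources are needed?

The protocol processes the uploads of each coordinate sequentially, and it carries a quantum memory between coordinates. Both features are necessary.

**Proposition 1 (Parallel and local strategies).** An $R$-upload estimator of $\phi_w$ has worst-case root-mean-square error at least $\|w\|_2/(2R+2)$ in each of the following cases.

(a) All uploads act in parallel, on distinct qubits of an arbitrary entangled state.

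(b) Each coordinate is uploaded into its own register, and the registers start unentangled and interact only by classical communication.

The proof is in Appendix B. For equal weights and $R=2$, both restricted classes are worse than optimal by a factor $\Omega(L^{1/6})$.

### D. Averaging non-identical quantum algorithms

The law also holds when the raw gates are replaced by black-box algorithms.

**Corollary 2 (Mean estimation with few calls per source).** Let $W_1,\dots,W_L$ be unknown unitaries. Let $p_j=\|\Pi W_j|\mathrm{in}\rangle\|^2$, for a known state $|\mathrm{in}\rangle$ and a known projector $\Pi\ne0,I$. Allow $R$ calls in total to each $W_j$ and its inverse, possibly controlled. The optimal worst-case root-mean-square error for estimating $\frac1L\sum_jp_j$ lies between
$$\frac18\,\frac{L^{-R/(R+1)}}{R+1}\qquad\text{and}\qquad18\,\frac{L^{-R/(R+1)}}{R+1}.$$

We prove this in Appendix C. With $R=2$, error $\epsilon$ takes $O(\epsilon^{-3/2})$ calls in total, compared with order $\epsilon^{-2}$ classical samples. With $R=\lceil\log_2(1/\epsilon)\rceil$, it takes $O(1/\epsilon)$ calls.

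## V. Comparison to existing methods

### A. Re-uploading and quantum signal processing

Gil Vidal and Theis bound the number of times an input must be encoded to represent a given function [11]. Liu and Pira study the cost of removing tunability from re-uploading circuits [12]. Our question concerns how the cost scales with the number of coordinates when each has a hard budget.

Quantum signal processing synthesizes $e^{is\cos x}$ with logarithmic overhead in the accuracy [7]. Gilyén, Arunachalam and Wiebe convert probability oracles to phase oracles at a similar cost [8], and multivariate functions can be assembled from modules [9]. It was therefore known that $O(\log L)$ uploads per coordinate suffice for bounded weights. Such bounds fix $R$ only up to a constant factor, which leaves the exponent in Theorem 3 undetermined. Martyn and Rall use random mixtures to halve the expected number of calls, while the maximum number stays unchanged [10]. Lemma 1 also exploits non-unitary channels, but it respects the budget in every run.

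### B. Quantum sensor networks

Eldredge et al. found the $\|w\|_\infty$ scaling for linear functions of local fields [13]. Qian et al. extended it to analytic functions by linearizing around a preliminary estimate, asymptotically in the sensing time [14]. Khan et al. demonstrate advantages from interleaving sensing and computation in nonlinear tasks [15]. To our knowledge, Theorem 3 is the first optimal rate for a nonlinear function that is uniform in both the number of sensors and the number of uses.

Parallel strategies are optimal for covariant estimation problems [16]. This is consistent with Proposition 1, because our loss is not invariant under shifts of the angles.

### C. Non-identical mean estimation

The closest quantitative result is due to Hu et al. [17]. For bounded random variables with nearly equal means, they reach error $\epsilon$ with $O(1/\epsilon)$ sources and $O(\log(1/\epsilon))$ calls to each. Their bounds leave open whether a constant number $R\geq2$ of calls gives a speed-up at constant mean.

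A bounded mean can be encoded as an acceptance probability with one call, so Corollary 2 applies to their task. It gives a speed-up at $R=2$ and, at logarithmic $R$, removes the logarithm from their total cost. Our matching lower bound allows the $p_j$ to differ, and we do not claim it under their promise.

### D. The polynomial method

Our lower bounds are instances of the polynomial method [18]. Products of dual witnesses appear in direct-product theorems for Boolean functions [19], and $\nu^\zeta$ is a Riesz-type product. In our setting the plain product $\bigotimes_j\psi_j$ certifies only the error $\prod_j\delta_j$. The sum $\sum_j\delta_j$ comes from the holomorphic dependence on $\zeta$, an argument we have not seen elsewhere.

## VI. Discussion and outlook

The size of the local dictionaries is usually read as a necessary condition on what a circuit can express. For Pauli rotations by additive functions, we have shown that it determines the achievable error up to universal constants. Depth, memory and bond dimension cannot compensate for a dictionary that is too small. Conversely, a circuit on a few qubits achieves what the dictionary allows.

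Three questions remain open. Our lower bounds for general processes concern the worst input, and better exponents may be possible on average over random inputs. Lemma 2 needs a product structure, so it does not settle pre-processing functions with interactions, such as $\sum_{j,k}J_{jk}\cos x_j\cos x_k$. Finally, we have assumed noiseless gates, and it would be useful to know how much noise the $L^{1/3}$ scaling of two uploads tolerates.

## Appendix A: Proof of the upper bound in Theorem 3

Write $tw_j\cos x_j=s_jy_j$ with $s_j=t|w_j|$. Put $\tau_j=\tau(2s_j)$ and $\tau_j'=\tau'(2s_j)$. The choice of $t$ and Eq. (6) give
$$s_j\le\frac n{4e},\qquad\sum_j\tau_j\le2^{-n},\qquad\sum_j2s_j\tau_j'\le n2^{-n}.\tag{A1}$$
Since $c_0=0$, the wrap-around term of the shift vanishes, and
$$\mathbb E\,e^{i\vartheta}=\sum_{a=1}^{N-2}c_ac_{a+1}\prod_jK^{(j)}_{a,a+1},\qquad\sum_{a=1}^{N-2}c_ac_{a+1}=\cos\pi h.\tag{A2}$$

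We expand in $h$. The implied constants below are uniform in $a$, $x$ and $w$. They are polynomial in $L$ and $R$, by Eq. (A1) and the bound $u^2\tau''(u)\le n^2(eu/n)^n$, which is proved like Eq. (6).

We have $A_{a,a+1}=ihy_j$. The derivative of $\arcsin$ is at most $2/\sqrt3$ on $[-\frac12,\frac12]$, so $B_{a,a+1}=2-\beta_ah^2$ with $0\le\beta_a\le\frac23$. Equation (5) gives
$$K^{(j)}_{a,a+1}=1+ih\mu_j-\frac{h^2}2\,\frac{s_j^2y_j^2\,\mathbf 1_{R\ge2}+2\beta_as_j\tau_j'}{1+\tau_j}+O(h^3),\qquad\mu_j:=\frac{s_jy_j}{1+\tau_j}.$$
Hence $\log K^{(j)}_{a,a+1}=ih\mu_j-\frac12h^2v_{j,a}+O(h^3)$, where $v_{j,a}$ is real and
$$v_{j,a}\le s_j^2\tau_j+\tfrac43s_j\tau_j',\qquad|\mu_j-s_jy_j|\le s_j\tau_j .$$
As $\sum_js_jy_j=t\phi_w$, we obtain
$$2-2\operatorname{Re}\Big[e^{-iht\phi_w}\prod_jK^{(j)}_{a,a+1}\Big]\le h^2\Big[\Big(\sum_js_j\tau_j\Big)^2+\sum_j\big(s_j^2\tau_j+\tfrac43s_j\tau_j'\big)\Big]+O(h^3).$$
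Use Eq. (A1) together with $n2^{-n}\le\frac12$ and $n^22^{-n}\le\frac98$. The bracket on the right is then at most
$$\frac1{64e^2}+\frac9{128e^2}+\frac13<0.35 .$$
The weights in Eq. (A2) are nonnegative and sum to $\cos\pi h\le1$, so
$$\mathbb E\,\big|e^{i\vartheta}-e^{iht\phi_w}\big|^2\le(\pi^2+0.35)\,h^2+O(h^3).$$
Finally, $|\sin\vartheta-ht\phi_w|\le|e^{i\vartheta}-e^{iht\phi_w}|+O(h^3)$. The root-mean-square error of $\hat\phi$ is therefore at most
$$\frac{3.2+O(h)}t=\big(12.8\,e+O(h)\big)\frac{\|w\|_n}n .$$
Since $12.8\,e<35$, some $N=\operatorname{poly}(L,R)$ suffices. The ancilla of Lemma 1 can be reset and reused, so the process needs $O(\log N)$ qubits. ∎

## Appendix B: Proof of Proposition 1

In both cases we bound the mean-square error for uniformly random $x$. Note that $\mathbb E\phi_w^2=\|w\|_2^2/2$.

**(a)** Purify the probe and dilate the final channel. Up to a global phase, the measured state is
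$$\sum_{k\in\{0,\dots,R\}^L}\gamma_k\,e^{ik\cdot x}|k\rangle,$$
with orthonormal vectors $|k\rangle$, coefficients $\gamma_k\ge0$, and $\sum_k\gamma_k^2=1$. With $O_{lk}=\langle l|O|k\rangle$,
$$\mathbb E\hat\phi^2=\sum_k\gamma_k^2\langle k|O^2|k\rangle\ \ge\ \sum_{k,l}\gamma_k^2|O_{lk}|^2\ \ge\ \sum_{k,l}\gamma_k\gamma_l|O_{lk}|^2 .$$
Moreover, $\mathbb E[\phi_w\hat\phi]=\sum_{k,l}\gamma_k\gamma_lO_{lk}\Phi_{kl}$, where $\Phi_{kl}=w_j/2$ if $k-l=\pm e_j$, and $\Phi_{kl}=0$ otherwise.

The adjacency matrix of a path on $R+1$ vertices has norm $2c$, with $c=\cos\frac\pi{R+2}$. Hence $\sum_{k,l}\gamma_k\gamma_l\Phi_{kl}^2\le c\,\mathbb E\phi_w^2$. Cauchy–Schwarz gives $(\mathbb E[\phi_w\hat\phi])^2\le c\,\mathbb E\phi_w^2\;\mathbb E\hat\phi^2$, and so
$$\mathbb E(\hat\phi-\phi_w)^2\ \ge\ (1-c)\,\mathbb E\phi_w^2=\|w\|_2^2\sin^2\frac\pi{2(R+2)}\ \ge\ \frac{\|w\|_2^2}{(R+2)^2}.$$

**(b)** The probability of a complete classical transcript is a product of nonnegative functions in $\mathcal T_R$, one for each coordinate. The posterior is therefore a product of densities $q_j\in\mathcal T_R$. The mean-square error is at least $\sum_jw_j^2\,\mathbb E\operatorname{Var}_{q_j}(\cos x_j)$.

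We bound each variance by a van Trees argument. By Fejér–Riesz, $q=|P|^2$ for some $P$ with frequencies in $\{-R/2,-R/2+1,\dots,R/2\}$. Thus $\int q'^2/q\le4\int|P'|^2\le R^2$. Let $\mu$ be the mean of $\cos x$ under $q$. Integration by parts and Cauchy–Schwarz give
$$\int q\sin^2x\,dx=\int(\cos x-\mu)\,(q\sin x)'\,dx\ \le\ (R+1)\sqrt{\operatorname{Var}_q(\cos x)} .$$
The left side averages to $\frac12$ over transcripts. By Jensen's inequality, $\mathbb E\operatorname{Var}_{q_j}(\cos x_j)\ge(2R+2)^{-2}$. ∎

## Appendix C: Proof of Corollary 2

Write $p_j=(1+\cos x_j)/2$. The target is $\frac12+\phi_w$ with $w_j=1/(2L)$, and $\|w\|_n=\frac12L^{-R/(R+1)}$.

**Lower bound.** Let $W_j$ be a fixed unitary followed by the rotation $e^{-ix_jY/2}$ on a plane spanned by one accepting and one rejecting vector. The fixed unitary sends $|\mathrm{in}\rangle$ to the accepting vector. Even with controlled calls, $\mathbb E\,e^{it\hat\phi}$ has frequencies in $\frac12\mathbb Z\cap[-R,R]$ in each variable. Averaging over the shifts $x_j\mapsto x_j+2\pi$ removes the non-integer frequencies and leaves the target unchanged. The lower-bound proof of Theorem 3 then applies.

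**Upper bound.** It suffices to implement the channel of Eq. (5) with $R$ calls to $W=W_j$ or $W^\dagger$. Write
$$W|\mathrm{in}\rangle=\cos\tfrac x2\,|\mathrm{acc}\rangle+\sin\tfrac x2\,|\mathrm{rej}\rangle,\qquad|\mathrm{in}^\perp\rangle:=W^\dagger\big(-\sin\tfrac x2\,|\mathrm{acc}\rangle+\cos\tfrac x2\,|\mathrm{rej}\rangle\big),$$
where $|\mathrm{acc}\rangle$ and $|\mathrm{rej}\rangle$ are unit vectors in the range and kernel of $\Pi$. Between the bases $(|\mathrm{in}\rangle,|\mathrm{in}^\perp\rangle)$ and $(|\mathrm{acc}\rangle,|\mathrm{rej}\rangle)$, $W$ acts as $e^{-ixY/2}$ and $W^\dagger$ acts as $Ze^{-ixY/2}Z$.

Alternating $W$ and $W^\dagger$ thus gives an effective qubit that starts in $|0\rangle$ and is rotated $R$ times. Between calls, the known projectors $|\mathrm{in}\rangle\langle\mathrm{in}|$ and $\Pi$ let us apply any joint unitary on this qubit and our other registers that commutes with $Z$. We show that such operations are enough.

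Take the vectors $v_a$ of Lemma 1 and put $\tilde v_a(x)=e^{-iRx/2}v_a(e^{ix})$. Define
$$\psi_a(x)=|0\rangle\otimes\frac{\tilde v_a(x)+\tilde v_a(-x)}2+|1\rangle\otimes\frac{\tilde v_a(x)-\tilde v_a(-x)}2 .$$
The matrix in Eq. (5) is even in $x$, so $\langle\psi_b|\psi_a\rangle=K_{ab}$. Also, $\psi_a(-x)=Z\psi_a(x)$.

Consider any unit vector $\psi(x)$ with this symmetry and with frequencies in $\{-r/2,-r/2+1,\dots,r/2\}$, where $r\ge1$. If its top coefficient is $\xi=|0\rangle\xi_0+|1\rangle\xi_1$, then its bottom coefficient is $Z\xi$. Normalization forces $\langle\xi|Z|\xi\rangle=0$, that is, $\|\xi_0\|=\|\xi_1\|$. Choose a unitary $\Gamma$ with $\Gamma\xi_1=-i\xi_0$, and let
$$\Lambda=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes\Gamma .$$
The top and bottom coefficients of $\Lambda\psi$ lie in the $-1$ and $+1$ eigenspaces of $Y$, respectively. Hence $e^{ixY/2}\Lambda\psi$ has the same form as $\psi$, with $r$ replaced by $r-1$. At $r=0$, the symmetry forces the qubit into $|0\rangle$.

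Reversing these steps, with every fixed operation controlled on the pointer value $a$, prepares $\psi_a(x)$ with $R$ calls. Discarding it implements the channel, and Appendix A gives the bound. ∎

## References

[1] S. Shin, R. Sweke, and J. Eisert, *Learning quantum functions using tensor cross interpolation*, arXiv:2611.35116.

[2] M. Schuld, R. Sweke, and J. J. Meyer, *Effect of data encoding on the expressive power of variational quantum-machine-learning models*, Phys. Rev. A **103**, 032430 (2021).

[3] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, *Data re-uploading for a universal quantum classifier*, Quantum **4**, 226 (2020).

[4] M. Rosenblum, *Vectorial Toeplitz operators and the Fejér–Riesz theorem*, J. Math. Anal. Appl. **23**, 139 (1968).

[5] J. Haah, *Product decomposition of periodic functions in quantum signal processing*, Quantum **3**, 190 (2019).

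[6] L. Laneve, *Quantum signal processing over SU(N)*, arXiv:2311.03949.

[7] G. H. Low and I. L. Chuang, *Optimal Hamiltonian simulation by quantum signal processing*, Phys. Rev. Lett. **118**, 010501 (2017).

[8] A. Gilyén, S. Arunachalam, and N. Wiebe, *Optimizing quantum optimization algorithms via faster quantum gradient computation*, Proc. SODA (2019).

[9] Z. M. Rossi, J. L. Ceroni, and I. L. Chuang, *Modular quantum signal processing in many variables*, arXiv:2309.16665.

[10] J. M. Martyn and P. Rall, *Halving the cost of quantum algorithms with randomization*, arXiv:2409.03744.

[11] F. J. Gil Vidal and D. O. Theis, *Input redundancy for parameterized quantum circuits*, Front. Phys. **8**, 297 (2020).

[12] A. Y. Liu and L. Pira, *The cost of removing tunability in quantum data re-uploading*, arXiv:2606.25598.

[13] Z. Eldredge, M. Foss-Feig, J. A. Gross, S. L. Rolston, and A. V. Gorshkov, *Optimal and secure measurement protocols for quantum sensor networks*, Phys. Rev. A **97**, 042337 (2018).

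[14] K. Qian et al., *Heisenberg-scaling measurement protocol for analytic functions with quantum sensor networks*, Phys. Rev. A **100**, 042304 (2019).

[15] S. A. Khan, S. Prabhu, L. G. Wright, and P. L. McMahon, *Quantum computational sensing using quantum signal processing, quantum neural networks, and Hamiltonian engineering*, arXiv:2507.15845.

[16] G. Chiribella, G. M. D'Ariano, and P. Perinotti, *Memory effects in quantum channel discrimination*, Phys. Rev. Lett. **101**, 180501 (2008).

[17] J. Hu, T. Li, X. Wang, Y. Xue, C. Zhang, and H. Zhong, *Quantum non-identical mean estimation: Efficient algorithms and fundamental limits*, arXiv:2405.12838.

[18] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM **48**, 778 (2001).

[19] A. A. Sherstov, *Strong direct product theorems for quantum communication and query complexity*, SIAM J. Comput. **41**, 1122 (2012).

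[20] V. Bužek, R. Derka, and S. Massar, *Optimal quantum clocks*, Phys. Rev. Lett. **82**, 2207 (1999).
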